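# A CUBE-ROOT REGRET LAW FOR DIFFUSION BASED DISTRIBUTED ESTIMATION OVER NOISY LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax global regret of distributed least squares estimation when the nodes transmit only their own estimates and each link adds Gaussian noise of variance $\sigma^2$. The data are bounded but otherwise arbitrary, and the competitor is the best vector in the unit ball. Let $\rho$ be an upper bound on the *smallest* eigenvalue of the regressor correlation matrix accumulated over $T$ steps. Fix a connected network of at least two nodes, the dimension, and $\sigma>0$. Once $\rho$ exceeds a constant multiple of $\log T$, the least regret that can be guaranteed with probability $1-1/T$ has exact order $(\sigma^2\log T)^{2/3}\rho^{1/3}$. Below that level it is $O(\log T)$. Persistent excitation is therefore the hardest case. The strategy that attains the bound uses common random signs and does not need to know $\rho$. In contrast, every affine strategy, such as combine-then-adapt diffusion LMS with any preset gains, has expected regret $\Omega(\sigma\sqrt T)$ on some constant scalar data.

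***Index Terms*—** Regret, diffusion, distributed estimation, noisy links, minimax

## I. INTRODUCTION

In a diffusion network, each node adapts an estimate to its own observations and passes that estimate to its neighbors [1], [2]. In [3], Sayin, Vanli and Kozat ask what such a network can guarantee without a statistical model of the data. Following [4], they charge the estimate of every node on the data of all nodes, and they give a logarithmic regret bound for strongly convex costs. In [5], the network dependence of such bounds is made nearly optimal. In [6], the authors obtain $O(\log^2T)$ regret for linear regression without strong convexity by exchanging covariance statistics, and [7] treats compressed messages. In all these works, a transmitted message arrives without error.

Link noise accumulates under repeated averaging [8], and its effect on distributed estimation has been analyzed for particular recursions under statistical data models [9], [10]. Here we ask what *any* strategy can guarantee for arbitrary data. The difficulty is that the message is also the quantity being charged. A node can be heard above the noise only by spoiling its own estimate. This conflict appears in learning from noisy observations of actions [11] and in Witsenhausen's counterexample [12], where nonlinear strategies can be arbitrarily better than linear ones [13]. Linear codes also break down under noisy feedback [14]. To our knowledge, the minimax regret of distributed least squares under this constraint has not been determined.

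We give matching high-probability upper and lower bounds for bounded data, a fixed network and a fixed dimension. The regret is governed by the cube root of the smallest eigenvalue of the accumulated correlation matrix, and the bound *increases* with that eigenvalue. Under the strong convexity assumed in [3], any Gaussian link noise rules out a logarithmic high-probability guarantee. If the regressors lie in an unknown proper subspace, a case that [3] excludes, the logarithmic guarantee survives at every fixed noise level. The reason is that a weakly excited direction forces the nodes to communicate often, but also gives them a direction in which signalling is cheap.

Our strategy builds on the online Newton step [15], mini-batch aggregation over a tree [16], and interleaving to absorb delay [17]. As in the analysis of local gradient methods [18], the disagreement between nodes enters only at second order. The lower bounds adapt the cut-and-paste argument of communication complexity [19] to Gaussian links.

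## II. DIFFUSION IMPLEMENTATION OVER NOISY LINKS

Consider a connected undirected network of $N\ge2$ nodes with maximum degree $\Delta$.¹ At each time $t=1,\dots,T$, every node $i$ takes three steps.

1. It fixes an estimate $\mathbf w_{i,t}\in\mathbb R^p$.
2. It observes a regressor $\mathbf u_{i,t}$ and a scalar $d_{i,t}$, with $\|\mathbf u_{i,t}\|\le1$ and $|d_{i,t}|\le1$.
3. It transmits a vector $\boldsymbol\phi_{i,t}$, and each neighbor $j$ receives

$$\mathbf y_{ij,t}=\boldsymbol\phi_{i,t}+\sigma\mathbf n_{ij,t}.\tag{1}$$

The $\mathbf n_{ij,t}$ are independent standard Gaussian vectors.

A *strategy* is any measurable rule by which each node computes its outputs from its own data, its received signals, and private or common random numbers. It may depend on the network, $T$ and $\sigma$. It is *estimate-only* if $\boldsymbol\phi_{i,t}=\mathbf w_{i,t}$. Combine-then-adapt (CTA) diffusion is estimate-only. Adapt-then-combine (ATC) diffusion transmits $\boldsymbol\phi_{i,t}=\mathbf w_{i,t}+\mu_t\mathbf u_{i,t}(d_{i,t}-\mathbf u_{i,t}^T\mathbf w_{i,t})$.

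We call the data *fixed* if they are chosen before the run. We call them *adaptive* if the data of time $t$ may depend on all earlier estimates, noises and random numbers, but not on the noises and random numbers of time $t$ or later.

¹ Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^T\mathbf A\mathbf x$. Logarithms are natural.

### The proposed strategy

Given $\delta\in(0,1)$, set

$$q=p(p+3),\qquad m=(N-1)q,\qquad M=4NpT^2+1,$$
$$b=\lceil\log(2TM/\delta)\rceil,\qquad \mathcal E=\sigma^2qb,\qquad \lambda=10mb+8\mathcal E .$$

**Frames.** Time is divided into frames, the last of which is cut off at $T$. The nodes keep one common pair $(\mathbf v,\mathbf A)$ for the odd frames and another for the even frames. Both start at $(\mathbf 0,\lambda\mathbf I)$. In a frame with pair $(\mathbf v,\mathbf A)$, let $a=\lambda_{\min}(\mathbf A)$, and let $\mathbf e$ be a corresponding unit eigenvector chosen by a fixed rule. The frame consists of $m$ slots of $n$ steps each, where

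$$Y=(\mathcal Ea^2)^{1/3},\qquad n=4b+\lceil Y/m\rceil,\qquad L=mn.\tag{2}$$

We also set $\theta=2L/a$ and $\alpha^2=8b(\sigma^2+\theta^2)/n$.

**Estimates.** Let $\mathbf g_{j,t}=\mathbf u_{j,t}(d_{j,t}-\mathbf u_{j,t}^T\mathbf v)$. Node $j$ uses and transmits

$$\mathbf w_{j,t}=\mathbf v+\mathbf z_{j,t}+\mathbf s_{j,t},\qquad \mathbf z_{j,t}=\mathbf A^{-1}\sum_{t'<t}\mathbf g_{j,t'},\tag{3}$$

where the sum runs over the current frame.

The term $\mathbf s_{j,t}$ carries the messages. At each time, the nodes draw common independent uniform signs $c_t(x)$, one for each of the $M$ integers $|x|\le2NpT^2$. In each slot, one node $i$ sends one such integer $x$ to one neighbor $j$. It sets $\mathbf s_{i,t}=\alpha c_t(x)\mathbf e$, while the other nodes set this term to zero. The receiver decodes by maximizing

$$\sum_{t\in\text{slot}}c_t(x')\,\mathbf e^T(\mathbf y_{ij,t}-\mathbf v)\tag{4}$$

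over $x'$.

**Updates.** At the end of a frame, node $j$ rounds the entries of $\sum_t\mathbf g_{j,t}$ and $\sum_t\mathbf u_{j,t}\mathbf u_{j,t}^T$ to the nearest multiples of $1/(pT)$. By symmetry this gives $q/2$ integers, each of magnitude at most $2pT^2$.

During the next frame, these integers are summed up a spanning tree and the totals are sent back down. This takes exactly $m$ slots. The first frame carries zeros. All nodes thus learn the network averages $\hat{\mathbf G}$ and $\hat{\mathbf S}$ of the rounded sums. The pair of the frame that produced these sums is then replaced by

$$\mathbf A^+=\mathbf A+\hat{\mathbf S}+\tfrac1T\mathbf I,\qquad \mathbf v^+=\arg\min_{\|\mathbf w\|\le1}\big\|\mathbf w-\mathbf v-(\mathbf A^+)^{-1}\hat{\mathbf G}\big\|_{\mathbf A^+}.\tag{5}$$

After a decoding error, each node simply continues with its own copies of these quantities. It clips any integer that is out of range, and it skips any update that violates $\mathbf A^+\succeq\mathbf A$.

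## III. CUBE-ROOT REGRET BOUNDS

Define

$$F_t(\mathbf w)=\frac1N\sum_{i=1}^N(d_{i,t}-\mathbf u_{i,t}^T\mathbf w)^2,\qquad \mathbf R_t=\frac1N\sum_{i=1}^N\mathbf u_{i,t}\mathbf u_{i,t}^T .$$

The global regret of [3], taken against the unit ball, is

$$\mathrm{Regret}_T=\sum_{t=1}^T\sum_{j=1}^NF_t(\mathbf w_{j,t})-N\min_{\|\mathbf w\|\le1}\sum_{t=1}^TF_t(\mathbf w).\tag{6}$$

We measure the excitation by

$$\rho_T=\lambda_{\min}\Big(\sum_{t=1}^T\mathbf R_t\Big)\le T/p .$$

Strong convexity as in [3] makes $\rho_T$ proportional to $T$.

**Theorem 1.** *Let $\ell=\log(NpT/\delta)$. For any fixed or adaptive data, the estimate-only strategy (2)–(5) satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}_T\le CN\Big[p^{7/3}(\sigma^2\ell)^{2/3}\rho_T^{1/3}+p^3(N+\sigma^2)\ell\Big],\tag{7}$$

*where $C$ is an absolute constant. For $\delta=1/T$, (7) also holds with expectations taken on both sides. Both statements remain true if the link noises are replaced by arbitrary disturbances of norm at most $\sigma$, chosen in the same way as adaptive data.*

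To cover ATC and other strategies with $\boldsymbol\phi\ne\mathbf w$, we state the lower bounds for

$$J_T=\mathrm{Regret}_T+\sum_{t=1}^T\sum_{i=1}^N\|\boldsymbol\phi_{i,t}-\mathbf w_{i,t}\|^2 .$$

For estimate-only strategies, $J_T$ is the regret.

**Theorem 2.** *Let $U$ and $V$ be sets of $k$ nodes each, at graph distance $D\ge1$. Let $\sigma>0$, $0<\delta\le1/400$, and let $\rho\le T/p$ be a positive integer. Put*

$$P=\frac{k^2\rho}{N},\qquad Q=\frac{D\sigma^2\log(1/\delta)}{p\Delta},\qquad X=10^{-9}P^{1/3}Q^{2/3},$$

*and assume $(100p)^3<P/Q\le\rho^3$. Then the following hold for every strategy.*

*(a) Some fixed data with $\rho_T\le\rho$ give $\Pr(J_T>X)>\delta$.*

*(b) With $X$ evaluated at $\delta=1/400$, some adaptive data with $\rho_T\le\rho$ give $EJ_T\ge X/400-N$.*

*For $p=1$ and $\rho=T$, these data have $u_{i,t}\equiv1$.*

Any two distinct nodes can serve as $U$ and $V$, so the theorems combine as follows.

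**Corollary.** *Let $R^*(T,\rho)$ be the infimum of the regret bounds that an estimate-only strategy can guarantee, with probability $1-1/T$, for all data with $\rho_T\le\rho$. Let $\sigma>0$. There are $c_1,c_2>0$ depending only on the network and $p$, and $c_0$ depending also on $\sigma$, such that*

$$c_1(\sigma^2\log T)^{2/3}\rho^{1/3}\le R^*(T,\rho)\le c_2(\sigma^2\log T)^{2/3}\rho^{1/3}\tag{8}$$

*whenever $T\ge c_0$ and $c_0\log T\le\rho\le T/p$. This holds for both fixed and adaptive data.*

Indeed, take $\delta=1/T$. For large $c_0$, the first term of (7), evaluated at $\rho$, dominates the second, and $\lfloor\rho\rfloor$ meets the hypothesis of Theorem 2.

On a path, take $U$ and $V$ to be the first and last $\lceil N/3\rceil$ nodes. Then $D\ge N/4$ and $X$ is proportional to $N$. Hence the factor $N$ in the leading term of (7) cannot be improved in general.

The last theorem shows that nonlinear processing is necessary. We call a strategy *affine* if, given the regressors and random numbers, each node's outputs are affine in its observations $d_{i,t}$ and its received signals.

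**Theorem 3.** *Let $p=1$ and $u_{i,t}\equiv1$. For every affine strategy, some observations that are constant in time give*

$$EJ_T\ge\min\Big\{\frac{T}{48N},\ \frac{\sigma}{17}\sqrt{\frac{T}{N\Delta}}\Big\}.\tag{9}$$

This covers CTA with any preset step sizes and combination weights. For ATC on such data,

$$J_T\le(1+2\max_t\mu_t^2)\,\mathrm{Regret}_T+8N\sum_t\mu_t^2 .$$

Thus, for $\sigma>0$, ATC with the step sizes $1/(Ht)$ of [3] has worst-case expected regret $\Omega(\sqrt T)$ under any preset combination weights.

## IV. PROOFS OF THE THEOREMS

### A. Proof of Theorem 1

We analyze the *ideal run*, in which every decoded integer is replaced by the transmitted one. We feed it the same data, noises and signs as the actual run. The two runs coincide unless the decoder (4) errs in the ideal run.

Since $a\ge\lambda$, we have $5mb\le a/2$ and $Y\le a/2$. Hence (2) gives

$$\max\{4mb,Y\}\le L\le5mb+Y\le a.\tag{10}$$

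Also $\|\mathbf g_{j,t}\|\le2$, so $\|\mathbf z_{j,t}\|\le\theta\le2$.

**Lemma 1.** *With probability at least $1-\delta/2$, no slot is decoded incorrectly.*

*Proof.* Suppose node $i$ sends $x$, and fix $x'\ne x$. The receiver sees

$$r_t=\mathbf e^T(\mathbf y_{ij,t}-\mathbf v)=\alpha c_t(x)+\zeta_t+\nu_t .$$

Here $\zeta_t=\mathbf e^T\mathbf z_{i,t}$ is determined by the past and satisfies $|\zeta_t|\le\theta$, and $\nu_t$ is the link noise along $\mathbf e$.

Given the past, $(c_t(x')-c_t(x))r_t$ is zero with probability $1/2$. Otherwise it equals $-2\alpha-2c_t(x)(\zeta_t+\nu_t)$, with $c_t(x)$ uniform. For either type of noise, its conditional moment generating function at $\kappa$ is therefore at most

$$\tfrac12+\tfrac12\exp\big(-2\kappa\alpha+2\kappa^2(\sigma^2+\theta^2)\big).$$

At $\kappa=\alpha/(2(\sigma^2+\theta^2))$, this equals $\frac12+\frac12e^{-4b/n}$. Since $4b/n\le1$, it is at most $e^{-b/n}$. So $x'$ scores at least as high as $x$ in (4) with probability at most $e^{-b}$. There are at most $T$ slots and $M$ integers, and $TMe^{-b}\le\delta/2$. □

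Fix a frame. Let $\mathbf g_t$, $\bar{\mathbf z}_t$ and $\bar{\mathbf s}_t$ be the averages of $\mathbf g_{j,t}$, $\mathbf z_{j,t}$ and $\mathbf s_{j,t}$ over the nodes. Put $\mathbf G=\sum_t\mathbf g_t$ and $\mathbf S=\sum_t\mathbf R_t$, with sums over the frame. For every $\mathbf x$,

$$F_t(\mathbf v+\mathbf x)=F_t(\mathbf v)-2\mathbf g_t^T\mathbf x+\|\mathbf x\|^2_{\mathbf R_t}.\tag{11}$$

The Cauchy–Schwarz inequality gives $\mathbf g_t\mathbf g_t^T\preceq4\mathbf R_t$. The rounding gives $\|\hat{\mathbf G}-\mathbf G\|\le1/T$ and $\mathbf S\preceq\mathbf A^+-\mathbf A\preceq\mathbf S+\frac2T\mathbf I$. For the last two frames, we define (5) only for the analysis.

Let $\|\mathbf w\|\le1$. The projection in (5) is nonexpansive, so

$$\begin{aligned}\|\mathbf v^+-\mathbf w\|^2_{\mathbf A^+}&\le\|\mathbf v-\mathbf w\|^2_{\mathbf A^+}+2\hat{\mathbf G}^T(\mathbf v-\mathbf w)+\|\hat{\mathbf G}\|^2_{\mathbf A^{-1}}\\&\le\|\mathbf v-\mathbf w\|^2_{\mathbf A+\mathbf S}+2\mathbf G^T(\mathbf v-\mathbf w)+\|\mathbf G\|^2_{\mathbf A^{-1}}+\tfrac{17}T .\end{aligned}$$

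The second line uses $\|\mathbf v-\mathbf w\|\le2$ and $\|\mathbf G\|\le2L\le2a$. With (11), we obtain

$$\sum_t[F_t(\mathbf v)-F_t(\mathbf w)]\le\|\mathbf v-\mathbf w\|^2_{\mathbf A}-\|\mathbf v^+-\mathbf w\|^2_{\mathbf A^+}+\|\mathbf G\|^2_{\mathbf A^{-1}}+\tfrac{17}T.\tag{12}$$

Next, (3) and (11) give

$$\frac1N\sum_jF_t(\mathbf w_{j,t})-F_t(\mathbf v)=-2\mathbf g_t^T\bar{\mathbf z}_t+\xi_t+\frac1N\sum_j\|\mathbf z_{j,t}+\mathbf s_{j,t}\|^2_{\mathbf R_t},\tag{13}$$

where $\xi_t=-2\mathbf g_t^T\bar{\mathbf s}_t$. Since $\bar{\mathbf z}_t=\mathbf A^{-1}\sum_{t'<t}\mathbf g_{t'}$,

$$2\sum_t\mathbf g_t^T\bar{\mathbf z}_t=\|\mathbf G\|^2_{\mathbf A^{-1}}-\sum_t\|\mathbf g_t\|^2_{\mathbf A^{-1}}.\tag{14}$$

This cancels the term $\|\mathbf G\|^2_{\mathbf A^{-1}}$ in (12). It is here that we use the sum over nodes in (6).

We bound the remaining terms by

$$h_t=L^2\operatorname{tr}(\mathbf A^{-2}\mathbf R_t).$$

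From $\|\mathbf A\mathbf z_{j,t}\|\le2L$ we get $\|\mathbf z_{j,t}\|^2_{\mathbf R_t}\le4h_t$. By $L\le Nqn$ and (10),

$$\frac{\alpha^2a^2}N\le\frac{8qb(\sigma^2a^2+4L^2)}L=\frac{8Y^3}L+32qbL\le16L^2 .$$

Only one node signals at a time. Because $\mathbf e$ is the weakest direction of $\mathbf A$, we have $\mathbf e\mathbf e^T\preceq a^2\mathbf A^{-2}$. Therefore

$$\frac1N\sum_j\|\mathbf s_{j,t}\|^2_{\mathbf R_t}=\frac{\alpha^2}N\mathbf e^T\mathbf R_t\mathbf e\le16h_t.\tag{15}$$

The last term of (13) is thus at most $40h_t$.

By (15) and $N\ge2$, we also have $\xi_t^2\le16\alpha^2N^{-2}\mathbf e^T\mathbf R_t\mathbf e\le128h_t$. Given the past and the data of time $t$, $\xi_t$ is a known number times a uniform sign. Hence $\exp\sum_t(\xi_t-\xi_t^2/2)$ is a supermartingale. With probability at least $1-\delta/2$,

$$\sum_{t=1}^T\xi_t\le64\sum_{t=1}^Th_t+\log\frac2\delta.\tag{16}$$

We add (12) and (13) and telescope over the odd and even frames separately. Writing $\mathbf A_t$ for the matrix in use at time $t$, we obtain

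$$\frac{\mathrm{Regret}_T}N\le2\lambda+17+\log\frac2\delta+4\sum_{t=1}^T\operatorname{tr}(\mathbf A_t^{-1}\mathbf R_t)+104\sum_{t=1}^Th_t.\tag{17}$$

**Lemma 2.** *Over the frames of either parity,*

$$\sum_t\operatorname{tr}(\mathbf A_t^{-1}\mathbf R_t)\le2p\log(1+T),\qquad \sum_th_t\le7p\lambda+16p\,\mathcal E^{2/3}\rho_T^{1/3}.$$

*Proof.* By (10), $\mathbf S\preceq L\mathbf I\preceq\mathbf A$. On $[0,1]$ we have $\log(1+x)\ge x/2$ and $(1+x)^{-1}\le1-x/2$. Applying these to $\mathbf A^{-1/2}\mathbf S\mathbf A^{-1/2}$ and using $\mathbf A^+\succeq\mathbf A+\mathbf S$ yields

$$\operatorname{tr}(\mathbf A^{-1}\mathbf S)\le2\log\frac{\det\mathbf A^+}{\det\mathbf A},\qquad \operatorname{tr}(\mathbf A^{-2}\mathbf S)\le2(\tau-\tau^+),$$

where $\tau=\operatorname{tr}\mathbf A^{-1}$ and $\tau^+=\operatorname{tr}(\mathbf A^+)^{-1}$. Every matrix $\mathbf A$ or $\mathbf A^+$ is at most $(\lambda+2)\mathbf I+\sum_{t\le T}\mathbf R_t$. The first claim follows by telescoping.

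The same bound gives $a\le a_*:=2\lambda+\rho_T$. We also have $a\le p/\tau$. The intervals $[\tau^+,\tau]$ of successive frames of one parity do not overlap, so

$$\sum_{\text{frames}}a^{4/3}(\tau-\tau^+)\le\int_0^\infty\min\{a_*,p/x\}^{4/3}\,dx=4p\,a_*^{1/3}.$$

By (10), $L^2\le\lambda^2/2+2\mathcal E^{2/3}a^{4/3}$. Since $\sum(\tau-\tau^+)\le p/\lambda$,

$$\sum_th_t\le p\lambda+16p\,\mathcal E^{2/3}(2\lambda+\rho_T)^{1/3}.$$

The second claim follows from $\mathcal E\le\lambda/8$. □

We have $b=O(\ell)$, $\mathcal E=O(\sigma^2p^2\ell)$ and $\lambda=O((N+\sigma^2)p^2\ell)$. Hence (17) and the two lemmas give (7).

Finally, even after a decoding error, each node has $\mathbf A\succeq\lambda\mathbf I$, $\|\mathbf v\|\le1$, $\|\mathbf z_{j,t}\|\le2$ and $\alpha^2\le2(\sigma^2+4)$. Thus $\|\mathbf w_{j,t}\|\le6+2\sigma$ always. For $\delta=1/T$, the failure event adds at most $N(7+2\sigma)^2$ to the expected regret. This completes the proof of Theorem 1.

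### B. Proof of Theorem 2

Let $n=\lceil(P/Q)^{1/3}\rceil$ and $L=\lfloor p\rho/n\rfloor$. Then $100p<n\le\rho$ and $nL\le p\rho\le2nL$.

For $t\le p\rho$, all nodes get the same regressor $\mathbf u_t$, drawn independently and uniformly from the coordinate vectors. Later regressors are zero, so $\rho_T\le\rho$. Divide the first $nL$ steps into $n$ blocks of length $L$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_n$ and a uniform block index $I$. We compare two distributions of fixed data.

- Under $\Pr_0$, throughout each block $s$ the nodes of $U$ observe $\epsilon_s$ and the nodes of $V$ observe $-\epsilon_s$. All other observations are zero.
- Under $\Pr_1$, the data are the same, except that $V$ observes $+\epsilon_I$ in block $I$.

If $x_t$ denotes the network average of the observations, then

$$\mathrm{Regret}_T=\sum_{t,j}\big[(\mathbf u_t^T\mathbf w_{j,t})^2-2x_t\mathbf u_t^T\mathbf w_{j,t}\big]+N\max_{\|\mathbf w\|\le1}\sum_t\big[2x_t\mathbf u_t^T\mathbf w-(\mathbf u_t^T\mathbf w)^2\big].\tag{18}$$

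Under $\Pr_0$, we have $x_t\equiv0$, and the regret is $\sum_{t,j}(\mathbf u_t^T\mathbf w_{j,t})^2$. If $\Pr_0(J_T>X)>\delta$, then (a) follows by averaging. So we assume

$$\Pr_0(J_T>X)\le\delta.\tag{19}$$

*Step 1: a typical block is quiet.* For $t\le p\rho$, put

$$Y_t=\min\Big\{X,\sum_j\|\mathbf w_{j,t}\|^2\Big\},\qquad Z_t=\min\Big\{X,\sum_j(\mathbf u_t^T\mathbf w_{j,t})^2\Big\}.$$

The estimates are fixed before $\mathbf u_t$ is seen, and $\min\{X,\cdot\}$ is subadditive. Hence the mean of $Z_t$, given the past and the current estimates, is at least $Y_t/p$. Let $\chi_t$ indicate the event $\sum_{t'<t}Z_{t'}\le X$. Under $\Pr_0$, every $\chi_t$ equals one when $J_T\le X$. Therefore

$$E_0\Big[\mathbb 1\{J_T\le X\}\sum_tY_t\Big]\le E_0\sum_t\chi_tY_t\le p\,E_0\sum_t\chi_tZ_t\le2pX .$$

Set $B=100pX/n$, which is less than $X$. Under $\Pr_0$, the index $I$ is independent of the run. By (19) and Markov's inequality, outside an event of probability $\delta+0.02+0.01$,

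$$\sum_{t\in\text{block }I}\sum_j\|\mathbf w_{j,t}\|^2\le B,\qquad \sum_{t\in\text{block }I}\sum_j\|\boldsymbol\phi_{j,t}-\mathbf w_{j,t}\|^2\le B.$$

The truncation in $Y_t$ is inactive here because $B<X$. The sum of $\|\boldsymbol\phi_{j,t}\|^2$ over the block is then at most $4B$.

Draw $r$ independently and uniformly from $\{0,\dots,D-1\}$. Cut the network into the nodes within distance $r$ of $U$ and the remaining nodes. This separates $U$ from $V$, and each link crosses at most one of the $D$ possible cuts. Define the *crossing energy* of a side as the sum of $\|\boldsymbol\phi_{i,t}\|^2$ over the times of block $I$ and the links $i\to j$ leaving that side. Put

$$K=\frac{400B\Delta}D\le\frac{\sigma^2\log(1/\delta)}{24},\tag{20}$$

where the inequality follows from $X\le10^{-9}nQ$.

Let $\mathcal A$ be the event that each side has crossing energy at most $K$ and has $\sum\|\mathbf w_{j,t}\|^2\le B$ over its own nodes in block $I$. Markov's inequality in $r$ loses a further $0.01$, so $\Pr_0(\mathcal A)\ge0.95$.

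*Step 2: the block can stay quiet under $\Pr_1$.* Condition on the *history*, meaning $I$, $r$, all regressors, the signs other than $\epsilon_I$, all random numbers of the strategy, and the noises before block $I$.

Let $\mathsf P_{x,y}$ be the conditional law of the signals received in block $I$ when $U$ observes $x$ and $V$ observes $y$. Let $\tilde{\mathsf P}_{x,y}$ be their law when, during that block, the links across the cut deliver noise only.

**Lemma 3.** *We have $\mathsf P_{x,y}(\mathcal A)\ge e^{-2K/\sigma^2}\tilde{\mathsf P}_{x,y}(\mathcal A)^2$. The same holds with the two laws interchanged.*

*Proof.* Let $W=\sigma^{-1}\sum\boldsymbol\phi_{i,t}^T\mathbf n_{ij,t}$ and $\Lambda=\sigma^{-2}\sum\|\boldsymbol\phi_{i,t}\|^2$, with sums over the block and the crossing links. Under $\mathsf P=\mathsf P_{x,y}$, the likelihood ratio is $d\tilde{\mathsf P}/d\mathsf P=e^{-W-\Lambda/2}$.

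Each $\boldsymbol\phi_{i,t}$ is determined before the noise of time $t$, so $Ee^{-2W-2\Lambda}=1$. On $\mathcal A$ we have $\Lambda\le2K/\sigma^2$. By the Cauchy–Schwarz inequality,

$$\tilde{\mathsf P}(\mathcal A)^2\le\mathsf P(\mathcal A)\,E\big[e^{-2W-\Lambda}\mathbb 1_{\mathcal A}\big]\le e^{2K/\sigma^2}\,\mathsf P(\mathcal A).$$

Under $\tilde{\mathsf P}$, the reverse ratio is $e^{W-\Lambda/2}$, and the same argument applies. □

Under $\tilde{\mathsf P}_{x,y}$, the two sides evolve independently. Hence $\tilde{\mathsf P}_{x,y}(\mathcal A)=\pi_1(x)\pi_2(y)$ for some functions $\pi_1,\pi_2$.

Since $\Pr_0(\mathcal A)\ge0.95$, with probability at least $0.8$ the history satisfies $\mathsf P_{x,-x}(\mathcal A)\ge1/2$ for both $x=\pm1$. For such a history, Lemma 3 gives $\pi_1(x)\pi_2(-x)\ge\frac14e^{-2K/\sigma^2}$ for both signs. A second use of Lemma 3 and the arithmetic–geometric mean inequality give

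$$\frac12\sum_{x=\pm1}\mathsf P_{x,x}(\mathcal A)\ge e^{-2K/\sigma^2}\pi_1(1)\pi_2(1)\pi_1(-1)\pi_2(-1)\ge\frac{e^{-6K/\sigma^2}}{16}.$$

The history has the same law under $\Pr_0$ and $\Pr_1$. By (20),

$$\Pr_1(\mathcal A)\ge\delta^{1/4}/20\ge\delta^{3/4}.\tag{21}$$

*Step 3: a quiet block is costly under $\Pr_1$.* Now $x_t=x:=2k\epsilon_I/N$ in block $I$, and $x_t=0$ elsewhere. Since $n\le2(P/Q)^{1/3}$,

$$Z:=\frac{Nx^2L}n\ge\frac{2pP}{n^2}\ge5\cdot10^8\,pX .$$

The vector with all entries equal to $xL/(p\rho)$ lies in the unit ball. It shows that the second term of (18) is at least $Nx^2L^2/(p\rho)\ge Z/2$. On $\mathcal A$, the first term is at least

$$-2|x|\sqrt{2NLB}=-\sqrt{800\,pXZ}\ge-Z/770.\tag{22}$$

Thus $J_T>X$ on $\mathcal A$. By (21), this has probability greater than $\delta$, and averaging over the data proves (a).

For (b), take $\delta=1/400$. If $E_0J_T\ge X/400$, we are done. Otherwise (19) holds by Markov's inequality, because $J_T\ge0$ under $\Pr_0$. Then (21) gives $\Pr_1(\mathcal A)\ge1/90$.

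Modify $\Pr_1$ as follows. Once the running sum of $\|\mathbf w_{j,t}\|^2$ over all nodes in block $I$ exceeds $2B$, set the observations at the later steps of that block to zero. These data are adaptive, and nothing changes on $\mathcal A$.

The steps of block $I$ before the threshold is crossed obey (22). The crossing step contributes at least $-Nx^2\ge-N$ to the first term of (18), and all other steps contribute nonnegative amounts. The second term of (18) is always nonnegative, and it is at least $Z/2$ on $\mathcal A$. Hence

$$EJ_T\ge Z/180-Z/770-N\ge X-N .$$

This completes the proof of Theorem 2.

### C. Proof of Theorem 3

Consider three observation vectors, each held constant in time:

$$\mathbf d^0=\mathbf 0,\qquad \mathbf d^1=\Big(1,\tfrac{-1}{N-1},\dots,\tfrac{-1}{N-1}\Big),\qquad \mathbf d^2=(1,0,\dots,0).$$

Their averages $\bar d$ are $0$, $0$ and $1/N$. In each case the regret is $\sum_{t,j}(w_{j,t}-\bar d)^2$. Let $X$ be the largest of the three values of $EJ_T$. We may assume $X\le T/(48N)$.

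Fix the random numbers of the strategy so that the three conditional expectations of $J_T$ sum to at most $3X$. Every output is now a constant, plus a linear response to $\mathbf d$, plus a linear response to the link disturbances.

Let $\psi_{j,t}$ be the response of $\phi_{j,t}$ to $\mathbf d^1$. It is the difference between the means of $\phi_{j,t}$ under $\mathbf d^1$ and $\mathbf d^0$. In both cases $\sum\phi_{j,t}^2\le2J_T$, so $\sum_{t,j}\psi_{j,t}^2\le12X$.

Let $\beta_{j,t}$ be the response of $w_{j,t}$ to $\mathbf d^2$. In the same way, $\sum_{t,j}(\beta_{j,t}-1/N)^2\le6X$. The triangle inequality gives

$$\sum_t\sum_{j\ne1}\beta_{j,t}^2\ge\Big(\frac{\sqrt{(N-1)T}}N-\sqrt{6X}\Big)^2\ge\frac T{8N}.\tag{23}$$

Define a disturbance vector $\mathbf h$ that equals $\psi_{j,t}$ on each link $j\to1$, equals $-\psi_{1,t}$ on each link $1\to j$, and is zero elsewhere. Then $\|\mathbf h\|^2\le12\Delta X$.

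Consider the joint linear response to $\mathbf d^2$ and $\mathbf h$. By induction on time, node 1 receives exactly what it receives in the response to $\mathbf d^1$, so it transmits $\psi_{1,t}$. The disturbance cancels this transmission. Every other node therefore observes, receives and outputs zero.

Let $\boldsymbol\gamma_{j,t}$ be the vector of coefficients of $w_{j,t}$ on the link disturbances. We have shown that $\beta_{j,t}=-\boldsymbol\gamma_{j,t}^T\mathbf h$ for $j\ne1$. The variance of $w_{j,t}$ is $\sigma^2\|\boldsymbol\gamma_{j,t}\|^2$, and these variances sum to at most $3X$. With (23),

$$\frac{\sigma^2T}{8N}\le\|\mathbf h\|^2\sum_{t,j}\sigma^2\|\boldsymbol\gamma_{j,t}\|^2\le36\Delta X^2 .$$

This gives (9) and completes the proof of Theorem 3.

## V. CONCLUDING REMARKS

We considered networks whose only messages are noisy copies of their estimates. For bounded data, a fixed network, a fixed dimension and fixed Gaussian link noise, the minimax regret at confidence $1-1/T$ is $\Theta((\sigma^2\log T)^{2/3}T^{1/3})$. More precisely, $T^{1/3}$ can be replaced by $\rho^{1/3}$, down to $\rho$ of order $\log T$. Affine estimate-only strategies cannot do better than $\sqrt T$ in expectation.

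Several points remain unresolved here. The bounds differ by a polynomial factor in $p$, and we show that their dependence on $N$ matches only on paths. For the expected regret under adaptive data, they differ by a factor $(\log T)^{2/3}$. For fixed data and general strategies, our lower bound concerns the probability of large regret. It does not bound the expectation, since the regret can be negative on other outcomes.
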